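\documentclass[aps,pre,preprint,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\Sz}{\sum\nolimits^{*}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{Crystallisation of Codes in Information-Constrained Probability Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution sampled uniformly from a low-entropy level set of a large simplex has been found to condense on one component. We determine what happens when the constraint is instead a measure of dependence among a fixed number $n$ of variables with $q\to\infty$ values each. We first show that the exponential rate of the volume occupied by any normalised entropy vector is given by the gauge of the closed entropy region. We then solve the level sets of a family of measures $F_r$, $1\le r<n$, which contains the mutual information, the total correlation and the terms of the neural complexity. For levels between the typical value $1-\gamma$ and the maximum $(n-r)\log q$, and away from both ends, the condensate is an error-correcting code. The code grows with the level up to a second transition, which we locate explicitly. Beyond it, and for $r\le n/2$, the large components of almost every sampled distribution form a maximum distance separable code without a single defect. For the mutual information, the condensate is a partial one-to-one dictionary of reliability $0.715\ldots$ below the transition at $0.715\ldots\times\log q$, and an exact permutation above it.
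\end{abstract}

\maketitle

\section{Introduction}

A joint distribution of $n$ variables $X_1,\dots,X_n$, each taking $q$ values, is a point $\bm\pi$ of the simplex $\Delta_{K-1}$ with $K=q^n$. We study this space for fixed $n$ and large $q$. Under the uniform measure, almost all its points look alike. Their entropy is $\log K-1+\gamma+o(1)$, with $\gamma$ the Euler--Mascheroni constant \cite{Slud}, and their proper marginals are nearly flat. The mutual information of two variables therefore concentrates at $1-\gamma$ (see \cite{Sutter} for the analogous result on channel capacity).

Arenaza, Risau-Gusman, Samengo and Hern\'andez \cite{Arenaza} examined the atypical points whose entropy is fixed at a lower value. Through saddle-point calculations and simulations, they found that one component, the \emph{condensate}, takes a finite share of the probability. The others form a \emph{fluid} with the statistics of the unconstrained simplex. Condensation on one site also occurs for other permutation-invariant constraints \cite{Szavits,Chatterjee}.

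In applications, the quantity of interest is often a measure of dependence. Maximum-entropy priors for such a quantity are uniform on its level sets \cite{Hernandez}, so the typical points of those sets are what the prior assumes about the data. A single large component carries only a bounded amount of dependence, and cannot account for these level sets. We therefore ask: What does a typical joint distribution with a prescribed amount of dependence look like?

\begin{table}[h]
\caption{\label{tab}Typical joint distributions of two variables with mutual information $I_0$, for large $q$ and $1-\gamma+\epsilon\le I_0\le(1-\epsilon)\log q$. The condensed mass is $\alpha=(I_0-1+\gamma)/\log q$. The reliability is the probability of a pair of the condensate given either of its symbols.}
\begin{ruledtabular}
\begin{tabular}{lccc}
 & Condensate & Probability of a pair & Reliability\\ \hline
$\alpha<0.715\ldots$ & matching of about $\dfrac{\alpha\,q}{2.513\,(1-\alpha)}$ pairs & $2.513\,(1-\alpha)/q$ & $0.715\ldots$\\[2mm]
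$\alpha>0.715\ldots$ & exact permutation & $\alpha/q$ & $\alpha$
\end{tabular}
\end{ruledtabular}
\end{table}

Table~\ref{tab} shows the answer for the mutual information. Above the typical value, the sampled distributions contain a dictionary that pairs some values of $X_1$ with some values of $X_2$, one to one. Raising the information adds entries to the dictionary without making them more reliable. At a second threshold, the dictionary exhausts the alphabet. From there on it is a permutation with no entry missing or repeated, and its reliability starts to grow. With more variables, the dictionary is replaced by an error-correcting code. For instance, if two of four variables share on average enough information with the other two, the large components spell out a pair of orthogonal Latin squares. We call this phenomenon \emph{crystallisation}.

Codes are known to be the \emph{maximisers} of these measures \cite{Ay,Reing}, and approximate maximisers of the related neural complexity were described in \cite{Buzzi}. Those results concern the top level only. Lower levels are attained by distributions of many kinds, and the issue is which kind occupies the volume. To our knowledge, this has not been determined before.

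The purpose of this paper is to prove the picture above. We first obtain the volume associated with an arbitrary entropy vector. We then derive the structure of the condensate and the crystallisation threshold, and show that defects are suppressed. The exponential tilting and the tangent construction we use are classical. The one deep external input is a theorem of Keevash \cite{Keevash}, which is not needed for two variables.

\section{Microcanonical description of an ensemble with constrained information}

We call the elements $i$ of $[q]^n$ \emph{cells}. For nonempty $A\subseteq[n]$, let $D_A=|A|\log q-H(X_A)$. An \emph{information measure} is a combination $F=\sum_A\beta_AD_A$ with fixed real coefficients. We work with $x=K\bm\pi$ and $\Phi=KF$, and write $\Vol$ for the uniform probability measure on $\Omega=\{x\ge0:\sum_ix_i=K\}$. The level set $F=F_0$ carries the measure
\begin{equation}
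\sigma(E)=\int_E\delta(\Phi-\Phi_0)\,\mathrm d\!\Vol,\qquad \Phi_0=KF_0,\qquad Z=\sigma(\Omega).
\end{equation}
As in \cite{Arenaza}, sampling from the level set means sampling from $\sigma/Z$. Lemmas~\ref{lem:thick} and \ref{lem:flow} of Appendix~\ref{app:level} compare $\sigma$ with ordinary volumes.

A cell is \emph{heavy} if $x_i>T=\mathrm e^{\sqrt{\log q}}$, and \emph{light} otherwise. Note that $T$ exceeds every power of $\log q$ and is smaller than every power of $q$. All limits are for $q\to\infty$. The positive constants $c,C$ may change from line to line, and depend only on the fixed parameters.

\subsection{The volume associated with an entropy vector}

Let $\bm d(\bm\pi)=(D_A/\log q)_A$. The closure $\overline{\Gamma^*_n}$ of the set of entropy vectors of $n$ finite random variables is a convex cone \cite{ZY97}. Hence
\[
\Gamma=\big\{(|A|-h_A)_A:\ \bm h\in\overline{\Gamma^*_n},\ h_{\{k\}}\le1\text{ for all }k\big\}
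\]
is compact and convex, and contains $0$ and every $\bm d(\bm\pi)$. Its gauge is $\alpha(\bm d)=\min\{s\ge0:\bm d\in s\Gamma\}$. We set $\alpha(\bm d)=1$ outside $\Gamma$.

\begin{theorem}\label{thm:volume}
(a) For every $\bm d$, with either $\limsup$ or $\liminf$ as the inner limit,
\begin{equation}\label{eq:ldp}
\lim_{\delta\to0}\lim_{q\to\infty}\frac1K\log\Vol\{|\bm d(\bm\pi)-\bm d|\le\delta\}=\log[1-\alpha(\bm d)].
\end{equation}
(b) Suppose that $\beta_{[n]}\ne0$, that $\varphi=\max_{\bm d\in\Gamma}\sum_A\beta_Ad_A>0$, and that $F_0/\log q\to\alpha\varphi$ with $0<\alpha<1$. Then $Z=(1-\alpha)^K\mathrm e^{o(K)}$, and the following limits hold in probability on the level set. The mass of the heavy cells tends to $\alpha$. Their normalised distribution $\bm\mu$ satisfies $F(\bm\mu)/\log q\to\varphi$. The empirical distribution of the numbers $K\pi_i/(1-\alpha)$ tends to the standard exponential law.
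\end{theorem}

For $n=1$, part (b) gives the condensed mass $1-H_0/\log K$ found in \cite{Arenaza}. For $n\ge4$, the rate in Eq.~\eqref{eq:ldp} depends on information inequalities beyond those of Shannon \cite{ZY98}. In fact, no algorithm decides from $n$ and a rational $\bm d$ whether the rate is at least $-\log2$. Indeed, $\alpha(\bm d/2)\le1/2$ exactly when $\bm d\in\Gamma$, and membership in $\overline{\Gamma^*_n}$ is undecidable \cite{Yashfe}.

\subsection{Deriving the condensed mass}\label{sec:mass}

Theorem~\ref{thm:volume} follows from three observations.

First, write $\bm\pi=s\bm\mu+(1-s)\tilde{\bm\pi}$, with $\bm\mu$ supported on the heavy cells and $\tilde{\bm\pi}$ on the light ones. The entropy of a mixture of two distributions differs from the average of their entropies by at most $\log2$. Also, $0\le(1-s)D_A(\tilde{\bm\pi})\le\log T+1$. Therefore, uniformly on $\Omega$,
\begin{equation}\label{eq:mix}
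\bm d(\bm\pi)=s\,\bm d(\bm\mu)+o(1).
\end{equation}

Second, there are $\mathrm e^{o(K)}$ sets $S$ of at most $K/T$ cells, and the mass of each has a Beta$(|S|,K-|S|)$ law. For $s$ bounded away from $1$, it follows that
\begin{equation}\label{eq:cost}
\Vol\{\text{some such $S$ has mass at least }s\}\le(1-s)^K\mathrm e^{o(K)}.
\end{equation}
The normalised components outside a fixed $S$ are independent of its mass, and are distributed as independent exponentials divided by their sum. Requiring their rescaled empirical law to differ from the exponential law by a fixed amount thus multiplies the bound \eqref{eq:cost} by $\mathrm e^{-cK}$.

Third, every point of $\Gamma$ is the limit of $\bm d(\bm\mu)$ for some sequence of distributions $\bm\mu$ on $[q]^n$. To see this, take variables whose entropy vector is within $\delta$ of the corresponding $\bm h$, and form $\lfloor(1-2\delta)\log q\rfloor$ independent copies. Each of the $n$ resulting strings has fewer than $q$ typical values. Merging the atypical ones changes all entropies by $o(\log q)$. Finally, let $\delta\to0$ slowly.

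Equations \eqref{eq:mix} and \eqref{eq:cost} give the upper bound in (a). For the lower bound, let $0<s=\alpha(\bm d)<1$ and choose $\bm\mu$ with $\bm d(\bm\mu)\to\bm d/s$. At least half of the simplex satisfies $D_{[n]}\le1$. Its image under $\tilde{\bm\pi}\mapsto s\bm\mu+(1-s)\tilde{\bm\pi}$ has volume at least $(1-s)^K/2$, and $\bm d(\bm\pi)\to\bm d$ on it. The case $\bm d=0$ needs no condensate.

For (b), use the same map with $F(\bm\mu)/\log q\to\varphi$. For each $\tilde{\bm\pi}$ with $D_{[n]}\le1$, the value of $F$ crosses $F_0$ as $s$ runs through $[\alpha-\delta,\alpha+\delta]$. Some $s$ in a grid of mesh $K^{-3}$ therefore gives $|\Phi-\Phi_0|\le1$ for a fraction $K^{-C}$ of these $\tilde{\bm\pi}$. In the notation of Lemma~\ref{lem:flow}, the resulting points have $\bar\chi\ge(1-s)/2$, hence $v\ge cK\log q$. That lemma gives $Z\ge K^{-C}(1-\alpha-\delta)^K$. Conversely, Eq.~\eqref{eq:mix} forces a heavy mass of at least $\alpha-o(1)$ on the level set. Lemma~\ref{lem:thick} and the second observation then bound $Z$ from above, and rule out both a larger mass and a non-exponential fluid. The limit of $F(\bm\mu)$ follows from Eq.~\eqref{eq:mix}.

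\section{The crystalline structure of the condensate}

Theorem~\ref{thm:volume} fixes the information in the condensate only up to $o(\log q)$, which is far too coarse to identify its shape. We now obtain that shape for the measures
\begin{equation}
F_r=\frac nr\,\overline{H}_r-H(X_1,\dots,X_n),\qquad 1\le r<n,
\end{equation}
where $\overline H_r$ is the average entropy of $r$ of the variables. Here $F_1$ is the total correlation, which is the mutual information when $n=2$, and $(n-1)F_{n-1}$ is the dual total correlation. For $n=2r$, $F_r$ is the average mutual information between two complementary halves. The sum $\sum_r(r/n)F_r$ is the neural complexity of Ref.~\cite{Tononi}.

\subsection{The typical distributions of the level set}

Put
\[
N=q^r,\qquad m=q^{n-r},\qquad L=\log m,\qquad\lambda=n/r.
\]
A \emph{fibre} is a set of $m$ cells obtained by fixing the values of $r$ variables. A \emph{code} is a set of cells, called words, that meets every fibre at most once. Equivalently, its minimum Hamming distance exceeds $n-r$. A code has at most $N$ words, and is \emph{maximum distance separable} (MDS) if it has exactly $N$. For $(n,r)=(2,1)$, $(3,2)$ and $(4,2)$, MDS codes are permutations, Latin squares and pairs of orthogonal Latin squares. They exist for all large $q$ (Appendix~\ref{app:complete}), and their uniform distributions attain the maximum $F_r=L$ \cite{Reing}.

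Let $\kappa$ be the positive root of
\begin{equation}\label{eq:kappa}
(1-r/n)\,\kappa=\log(1+\kappa),
\end{equation}
and define
\[
\alpha_*=\frac{\kappa}{1+\kappa},\qquad w(\alpha)=\max\{\alpha,\kappa(1-\alpha)\}.
\]
For $r/n=1/3$, $1/2$ and $2/3$, we get $\alpha_*\approx0.534$, $0.715$ and $0.851$.

\begin{theorem}\label{thm:main}
Fix $1\le r<n$ and $\epsilon,\delta>0$. Let $1-\gamma+\epsilon\le F_0\le(1-\epsilon)L$, put $\alpha=(F_0-1+\gamma)/L$, and sample $\bm\pi$ from the level set $F_r=F_0$.

(a) With probability tending to one, there is a code $W$ such that
\[
|W|=[1+o(1)]\,\frac{\alpha}{w(\alpha)}\,N,\qquad \pi_i=[1+o(1)]\,\frac{w(\alpha)}N\quad\text{uniformly for }i\in W.
\]
The other components exceeding $2T/K$ have total mass $o(\alpha)$, and the empirical distribution of the numbers $K\pi_i/(1-\alpha)$ tends to the standard exponential law. All but $o(|W|)$ words have conditional probability $\max\{\alpha,\alpha_*\}+o(1)$ given any $r$ of their symbols.

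(b) If $\alpha\ge\alpha_*+\epsilon$ and $r\le n/2$, then for large $q$, with probability at least $1-\mathrm e^{-cm/L}$, there is an MDS code $W$ such that
\[
|N\pi_i-\alpha\,\bm 1_W(i)|\le\delta\quad\text{for every cell }i.
\]

(c) If $\alpha\ge\alpha_*+\epsilon$ and $r>n/2$, then with probability tending to one there is a code with at least $N(1-CL^2/m)$ words, each satisfying $|N\pi_i-\alpha|\le\delta$.
\end{theorem}

Part (a) includes levels $F_0$ that stay bounded, for which the code has of the order of $N/\log q$ words. The rest of this section, with the appendices, proves the theorem.

\subsection{Deriving the crystallisation threshold}

Let $\eta(y)=y\log y$, and let $\bar x_z$ be the mean of $x$ over a fibre $z$. We write $\Sz$ for the sum over all fibres with weight $m/\binom nr$, so that $\Sz1=K$. Then
\[
\Phi=\sum_i\eta(x_i)-\lambda\Sz\eta(\bar x_z),
\]
and we use this formula to extend $\Phi$ to all $x\ge0$.

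Take a trial value $a\in[0,1-\epsilon/2]$ for the condensed mass, and put $b=1-a$, $w_*=w(a)$ and $\theta=a/w_*$. Give each heavy cell the weight $w_i=x_i/m$, and define
\[
w_z=\sum_{i\in z\text{ heavy}}w_i,\qquad
g_z=\sum_{i\in z\text{ heavy}}w_i\log\frac{w_z}{w_i},\qquad
u_z=\frac1m\sum_{i\in z\text{ light}}x_i-b .
\]
In these variables,
\begin{equation}\label{eq:decomp}
\Phi=\sum_{i\text{ light}}\eta(x_i)+\Sz\big[Lw_z-g_z+\eta(w_z)-\lambda\eta(w_z+b+u_z)\big].
\end{equation}
The leading term $Lw_z$ sees only the total heavy mass. The term $g_z\ge0$ vanishes when the fibre contains at most one heavy cell, and so favours codes. What remains, for a flat fluid, is
\[
\psi(w)=\eta(w)-\lambda\eta(w+b).
\]
This function is convex below $w_0=b/(\lambda-1)$ and concave above it. When the mean weight $a$ is small, it therefore pays to leave some fibres empty and to load the others.

To make this precise, consider the gap between $\psi$ and its tangent at $w_*$,
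\[
\rho(w)=\psi(w_*)+\psi'(w_*)(w-w_*)-\psi(w).
\]
Direct substitution gives $\rho(0)=(\lambda-1)w_*-\lambda b\log(1+w_*/b)$. By Eq.~\eqref{eq:kappa}, this vanishes for $a\le\alpha_*$ and is positive for $a>\alpha_*$. The same equation gives $\kappa>1/(\lambda-1)$, so $w_*>w_0$. Thus $\rho$ is strictly convex on $(w_0,\infty)$, with a double zero at $w_*$ and superlinear growth, and it is concave on $[0,w_0]$. Uniformly in $a$,
\begin{equation}\label{eq:rho}
\rho(w)\ge c\min\{1,(w-w_*)^2\}\times
\begin{cases}w&\text{always},\\ 1+w&\text{if }a\ge\alpha_*+\epsilon/2.\end{cases}
\end{equation}
Below $\alpha_*$, empty fibres coexist with fibres of weight $\kappa b$. Above it, an empty fibre is a defect with a positive cost.

We measure the defects of the condensate and the roughness of the fluid by
\[
\cD=\Sz[\rho(w_z)+g_z],\qquad \cV=\Sz\omega(u_z),\qquad\omega(u)=\min\{u^2,|u|\}.
\]
Call a heavy cell \emph{dominant} in $z$ if $w_i>w_z/2$. The other heavy cells of $z$ have total weight at most $g_z/\log2$. Since $w\min\{1,(w-w_*)^2\}$ is Lipschitz in $w$, Eq.~\eqref{eq:rho} implies
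\begin{equation}\label{eq:weights}
\cD\ge c\sum_{i\text{ heavy}}x_i\min\{1,(w_i-w_*)^2\}.
\end{equation}

\subsection{A canonical description of the fluid}

Let $\Lambda=L+\psi'(w_*)+\lambda=L+O(1)$, and consider the single-site density
\[
f(y)=\zeta^{-1}\mathrm e^{t[\eta(y)-\Lambda y]},\qquad0\le y\le T.
\]
The bracket decreases on $[0,T]$, so the mean of $f$ decreases with $t$. We choose $t=t(a)$ to make the mean equal to $b$. Because $\log T=o(L)$, we have $tL=1/b+o(1)$, and $f$ approaches the exponential density of mean $b$, with uniformly exponential tails. Hence $\zeta=b+o(1)$, the differential entropy of $f$ is $h=1+\log b+o(1)$, and the mean of $\eta$ is $\bar\eta=b(\log b+1-\gamma)+o(1)$.

Since $\rho(0)=0$ whenever $\theta<1$,
\[
P:=aL+\psi(w_*)+\psi'(w_*)(a-w_*)=aL+\theta\psi(w_*)+(1-\theta)\psi(0)=aL+O(a).
\]
By continuity, we can fix $a$ so that $P+\bar\eta=F_0$, and we do so from now on. Then $a=[1+o(1)]\alpha\ge c/L$.

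Define $\ell(w)=\log(w+b)$ and
\[
R(w,u)=\rho(w)+\lambda[\eta(w+b+u)-\eta(w+b)-u].
\]
The inequalities $0\le y\log(y/y')-y+y'\le(y-y')^2/y'$ give
\begin{equation}\label{eq:R}
0\le R(w,u)-\rho(w)-\lambda\ell(w)u\le\lambda u^2/b.
\end{equation}
With $R_z=R(w_z,u_z)$, Eq.~\eqref{eq:decomp} becomes the identity
\begin{equation}\label{eq:identity}
\Phi-\Phi_0=\sum_{i\text{ light}}[\eta(x_i)-\Lambda x_i]-K(\bar\eta-\Lambda b)-\Sz(R_z+g_z)+(\Lambda-\lambda)\Big(\sum_ix_i-K\Big).
\end{equation}
On the level set, any defect must thus be paid for by the light cells. Appendix~\ref{app:canonical} computes the price, and proves the following estimate.

\begin{proposition}\label{prop}
Under the assumptions of Theorem~\ref{thm:main}, $Z\ge(1-\alpha)^K\mathrm e^{-o(K)}$ and
\begin{equation}\label{eq:key}
\int_{|\Phi-\Phi_0|\le1}\mathrm e^{c(\cD/L+\cV)}\,\mathrm d\!\Vol\le Z\,\mathrm e^{C\Xi},
\end{equation}
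with $\Xi=aK/L^2$. If $\alpha\ge\alpha_*+\epsilon$, the same holds with $\Xi=(\sqrt K+N)L$.
\end{proposition}

\subsection{Suppression of defects}\label{sec:defects}

By Lemma~\ref{lem:thick}, it suffices to bound the volume of the exceptional points in the shell $|\Phi-\Phi_0|\le1$. That lemma moves $x$ by at most $1/K$ in $\ell^1$, which does not affect the conclusions of Theorem~\ref{thm:main}. By Eq.~\eqref{eq:key}, we have $\cD/L+\cV\le C\Xi$ outside a volume $Z\mathrm e^{-\Xi}$.

For part (a), take $\Xi=aK/L^2$. The heavy mass $M=\Sz w_z$ satisfies
\[
|M-aK|\le\Sz|u_z|\le\sqrt{K\cV}+\cV\le CaK/\sqrt L.
\]
By Eq.~\eqref{eq:weights}, the heavy cells with $|w_i-w_*|>L^{-1/4}$ carry at most $CaK/\sqrt L$ of this mass. Discard them. Each remaining heavy cell that shares a fibre with another contributes at least $cm$ to $\cD$, so there are $O(aN/L)$ of these. Discarding them too leaves the required code $W$. Since $\sum_z[g_z+\omega(u_z)]=o(aN)$, all but $o(|W|)$ words have $\bar x_z=w_*+b+o(1)$ in each of their fibres. Their conditional probability is then $w_*/(w_*+b)+o(1)=\max\{\alpha,\alpha_*\}+o(1)$. The law of the fluid follows from the lower bound on $Z$, as in Sect.~\ref{sec:mass}.

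Now let $\alpha\ge\alpha_*+\epsilon$, so that $w_*=a$. Fix a small $\delta_1>0$. Call a fibre \emph{bad} if $\rho(w_z)+g_z>\delta_1$, and \emph{good} otherwise. A good fibre has a dominant cell of weight $a+O(\sqrt{\delta_1})$, and its other heavy cells have total weight $O(\delta_1)$. Let $W_0$ be the set of heavy cells all of whose fibres are good and dominated by that cell. This is a code. A fibre missed by $W_0$ is either bad, or has its dominant cell in some bad fibre. By Eq.~\eqref{eq:rho}, the number of missed fibres is at most
\begin{equation}\label{eq:missed}
C\sum_{z\text{ bad}}(1+w_z)\le\frac C{\delta_1}\sum_{z\text{ bad}}[\rho(w_z)+g_z]\le\frac{C\,\cD}{\delta_1m},
\end{equation}
where $C$ does not depend on $\delta_1$.

If $r>n/2$, Proposition~\ref{prop} gives $\cD\le CNL^2$, and part (c) follows. Part (b) follows once we show that no fibre is bad. If $r<n/2$, then $\Xi\le2mL/\sqrt q$, while a single bad fibre makes $\cD\ge cm$. By Eq.~\eqref{eq:key}, such points occupy a volume of at most $Z\mathrm e^{-cm/L}$.

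The case $r=n/2$, which includes the mutual information, is borderline. There, Eq.~\eqref{eq:key} still allows a polylogarithmic number of defects. Appendix~\ref{app:last} removes them. It shows that a defective code can be repaired by changing few cells, and that the repair gains more information than is needed to pay for the change. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}

At leading order, the volume associated with an entropy vector is set by the smallest mass that a condensate needs in order to produce it. For one variable, the most efficient condensate is a single component. For the measures of dependence $F_r$, it is a code, and the competition between joint and marginal entropies determines how many words the code has.

The level sets above the typical value display two phases. For $\alpha<\alpha_*$, the code covers a fraction $\alpha/[\kappa(1-\alpha)]$ of the fibres, and its reliability stays at $\alpha_*$. For $\alpha>\alpha_*$ and $r\le n/2$, it covers all of them exactly. One scalar constraint thus produces an exact combinatorial design. A prior that is uniform on these level sets is accordingly very informative. In the case of the mutual information, it assumes that the excess over $1-\gamma$ comes from a one-to-one correspondence between symbols.

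We have not treated levels below $1-\gamma$, nor the critical windows around $1-\gamma$ and $\alpha_*$. For $r>n/2$, which includes single Latin squares, we have shown that the code is complete up to a fraction $O(L^2/m)$ of its words. Whether it is exactly complete remains open.

\appendix

\section{Comparing level sets with volumes}\label{app:level}

Here $F$ is any information measure. For $E\subseteq\Omega$, let $E^+$ be the set of points of $\Omega$ within $\ell^1$ distance $1/K$ of $E$. By the standard continuity bound for the entropy, points at distance $\tau K$, with $\tau\le1/2$, have values of $\Phi$ within $CK\tau\log(K/\tau)$. In particular, passing from $E$ to $E^+$ changes $\Phi$ by less than $1$.

\begin{lemma}\label{lem:thick}
If $\beta_{[n]}\ne0$, then $\sigma(E)\le K^C\Vol(E^+)$ for every Borel subset $E$ of the level set.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$. The arrays $y^1=(e_1-e_2)^{\otimes n}$ and $y^2=(e_3-e_4)^{\otimes n}$ have disjoint supports, and all their proper marginals vanish. On a plane $x+s_1y^1+s_2y^2$, the function $\Phi$ equals $\beta_{[n]}\sum_i\eta(x_i)$ plus a constant. Up to sign, its Hessian in $(s_1,s_2)$ is therefore at least $c/K$. In polar coordinates about its extremum, the radial derivative at radius $\varrho$ has modulus at least $c\varrho/K$. Hence $\int\delta(\Phi-\Phi_0)\,\mathrm ds_1\mathrm ds_2\le CK$ on every plane.

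It follows that $\sigma(E)\le CKV$, where $V$ is the measure of the projection of $E$ along these planes, normalised so that $\Vol$ is the product of this measure and $\mathrm ds_1\mathrm ds_2$. With $\tau=K^{-3}$, the points $(1-\tau)x+\tau\bm1+s_1y^1+s_2y^2$, for $x\in E$ and $|s_1|,|s_2|\le\tau$, lie in $E^+$. They fill a volume of at least $(1-\tau)^K\tau^2V$.
\end{proof}

For the opposite comparison, let $\chi(y)=T^2y/(T^2+y)$ and $\bar\chi=K^{-1}\sum_i\chi(x_i)$. The flow $\dot x_i=\bar\chi x_i-\chi(x_i)$ preserves $\Omega$ and transfers mass from small to large components. Let $\bar x_A(i)$ be the mean of $x$ over the cells that agree with $i$ on $A$. The rate of change of $\Phi$ is
\begin{equation}\label{eq:v}
v=\bar\chi\,\Phi-\sum_A\beta_A\sum_i\chi(x_i)\log\bar x_A(i)=\bar\chi\,\Phi+O(K\log T).
\end{equation}
The last estimate holds because, on a set of cells where $x$ has mean $\bar x$, the mean of $\chi$ is at most $\min\{\bar x,T^2\}$. Its product with $\log\bar x$ thus lies between $-1$ and $2\bar x\log T$.

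\begin{lemma}\label{lem:flow}
Let $G=\{v\ge K/\log q,\ |\Phi-\Phi_0|\le K/\log^4q\}$ and $s=K(\Phi-\Phi_0)/v$. There is a sequence $\epsilon_q\to0$ such that
\[
\int_G\mathrm e^{(1-\bar\chi)s-\epsilon_q|s|}\,\mathrm d\!\Vol\le K^2Z.
\]
\end{lemma}

\begin{proof}
The logarithmic derivatives of $x_i$, $\chi(x_i)$ and $\bar x_A(i)$ along the flow are at most $1$ in modulus. Also, $\sum_ix_i|\log\bar x_A(i)|\le CK\log q$. Hence $|\dot v|\le CK\log q$, and $v$ changes by a factor $1+o(1)$ during a time $2/\log^3q$ before or after visiting $G$. Each $x\in G$ is therefore reached from a point $y$ of the level set in a time $\tau=[1+o(1)]s/K$.

Since $1-2y/T^2\le\chi'(y)\le1$, the divergence of the flow on $\Omega$ is
\[
K\bar\chi-\sum_i\chi'(x_i)+O(1)=-K[1-\bar\chi+o(1)].
\]
By Liouville's formula, $\mathrm d\!\Vol(x)=\mathrm e^{-(1-\bar\chi)s+o(|s|)}\,v(y)\,\mathrm d\sigma(y)\,\mathrm d\tau$. Integrating, with $|\tau|\le1$ and $v\le CK\log q$, proves the lemma.
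\end{proof}

\begin{lemma}\label{lem:few}
Let $E,E'\subseteq\Omega$ and $1\le j\le K$. If every point of $E$ agrees with some point of $E'$ outside at most $j$ cells, then $\Vol(E)\le K^{4j}\Vol(E'^+)$.
\end{lemma}

\begin{proof}
Fix one of the at most $K^j$ sets of $j$ cells, and fix $x$ outside it. The remaining coordinates range over a simplex. If that simplex contains $x'\in E'$, then its contraction towards $x'$ by the factor $1/(2K^2)$ lies in $E'^+$. The claim follows from Fubini's theorem.
\end{proof}

\section{Upper and lower bounds on the partition function}\label{app:canonical}

We prove Proposition~\ref{prop}. Let $S$ be the set of heavy cells, and write $\ell_z=\ell(w_z)$. Since $h=\log\zeta-t(\bar\eta-\Lambda b)$, Eq.~\eqref{eq:identity} is equivalent to
\begin{equation}\label{eq:tilt}
\prod_{i\notin S}f(x_i)=\zeta^{|S|}\exp\Big\{-Kh+t\Big[\Phi-\Phi_0+\Sz(R_z+g_z)-(\Lambda-\lambda)\Big(\sum_ix_i-K\Big)\Big]\Big\}.
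\end{equation}
We refer to the case $\alpha\ge\alpha_*+\epsilon$ as crystalline. Put $\Xi_0=0$ in that case, and $\Xi_0=aK/L^2$ otherwise.

\subsection{Upper bound}

We first relax the normalisation. Every $x\in\Omega$ has a cell with $x_i\le1$. Adding a number in $[0,1]$ to that cell leaves $\cD$ unchanged, and changes $\cV$ by $O(1)$ and $\Phi$ by $O(L)$. Moreover, $\Omega$ has Lebesgue measure $K^{K-1}/(K-1)!=\mathrm e^KK^{O(1)}$ in any $K-1$ of the coordinates. So the integral in Eq.~\eqref{eq:key} is at most $K^C\mathrm e^{-K}$ times the Lebesgue integral of the same function over the slab
\[
\Big\{x\ge0:\ \Big|\sum_ix_i-K\Big|\le1,\ |\Phi-\Phi_0|\le CL\Big\}.
\]

Fix a small constant $c_1>0$. For large $q$,
\[
-t\lambda\ell_zu_z\le c_1\omega(u_z)+Ct^2\ell_z^2 .
\]
For $|u_z|\le1$ this is the inequality of arithmetic and geometric means. For $u_z>1$ it follows from $\ell_z\ge\log b$. In the crystalline case, Eq.~\eqref{eq:rho} gives $\ell_z^2\le C\rho(w_z)$. In general, $\ell_z^2\le C(w_z+a)$ and
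\[
\Sz w_z\le aK+1+\Sz|u_z|\le aK+1+tK+\cV/t.
\]
As $t\le Ca$, this gives $t^2\Sz\ell_z^2\le Ct^2aK+Ct\cV$. In both cases, Eq.~\eqref{eq:R} yields
\[
t\Sz(R_z+g_z)\ge t\cD/2-2c_1\cV-C\Xi_0 .
\]
By Eq.~\eqref{eq:tilt}, on the slab,
\begin{equation}\label{eq:pointwise}
\mathrm e^{t\cD/4+c_1\cV}\le C^{1+|S|}\,\mathrm e^{Kh+C\Xi_0}\,\mathrm e^{-t\cD/4}\,\mathrm e^{3c_1\cV}\prod_{i\notin S}f(x_i).
\end{equation}

Fix $S$ and the heavy values, which determine $\cD$. Integrate the light cells as independent samples of $f$. Let $u_z^0=m^{-1}\sum_{i\in z\setminus S}(x_i-b)$. Since $\omega$ is $2$-Lipschitz, $\cV\le\Sz\omega(u^0_z)+2|S|$. Bernstein's inequality gives $\Pr(|u_z^0|\ge y)\le2\mathrm e^{-cm\omega(y)}$, so $\mathbb E\,\mathrm e^{3c_1m\omega(u^0_z)}\le C$ if $c_1$ is small. The $N$ fibres obtained by fixing the same $r$ variables are disjoint, hence independent. Jensen's inequality over the $\binom nr$ choices of variables gives $\mathbb E\,\mathrm e^{3c_1\cV}\le\mathrm e^{C(N+|S|)}$.

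It remains to sum over the heavy cells. At most $CN$ of them have $w_i\ge w_*/2$, and by Eq.~\eqref{eq:weights} each of the others contributes at least $cT$ to $\cD$. For $|S|=j$, the choice of $S$ and the integration over its values give a factor of at most $K^{Cj}$, while $\mathrm e^{-t\cD/4}\le\mathrm e^{-ctT(j-CN)_+}$. Since $tT\gg L$, the sum over $j$ is at most $\mathrm e^{CNL}$. We conclude that
\begin{equation}\label{eq:upper}
\int_{|\Phi-\Phi_0|\le1}\mathrm e^{t\cD/4+c_1\cV}\,\mathrm d\!\Vol\le\exp\{K(h-1)+CNL+C\Xi_0\}.
\end{equation}

\subsection{Lower bound}

Let $W$ consist of $\lfloor\theta N\rfloor$ words of an MDS code. Take $x_i\in[mw_*,mw_*+1]$ on $W$, and sample the other cells independently from $f$. Put
\[
\Delta=\sqrt K+N+m\bm1_{\{\theta<1\}}\le3K/q.
\]
The heavy mass is $aK+O(\Delta)$, every $g_z$ vanishes, and $\Sz\rho(w_z)=O(N)$. The last statement uses $\rho(0)=0$ when $\theta<1$.

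We have $\mathbb Eu_z^2\le C/m$. Also, $\Sz\ell_zu_z$ is, up to $O(N)$, a sum of independent centred terms of bounded variance, one for each light cell. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ the four quantities
\[
\sum_{i\notin W}x_i-bK,\qquad\sum_{i\notin W}\eta(x_i)-K\bar\eta,\qquad\Sz u_z^2,\qquad\Sz\ell_zu_z
\]
are all $O(\Delta)$. On this event, $\sum_ix_i=K+O(\Delta)$, and Eqs.~\eqref{eq:R} and \eqref{eq:identity} give $\Phi=\Phi_0+O(\Delta L)$. By Eq.~\eqref{eq:tilt}, the product density is at most $\mathrm e^{-Kh+C\Delta}$, so these points have Lebesgue measure at least $\mathrm e^{Kh-C\Delta}$. Let $E$ be their radial projection on $\Omega$. The cone over $E$ that contains them has measure $\Vol(E)(K+C\Delta)^K/K!$. Hence
\[
\Vol(E)\ge\mathrm e^{K(h-1)-C\Delta},\qquad\Phi=\Phi_0+O(\Delta L)\ \text{ on }E.
\]

To apply Lemma~\ref{lem:flow}, we bound $v$ on $E$ using the first expression in Eq.~\eqref{eq:v}. On $E$, we have $\bar\chi=b+O(1/T)$ and $\sum_i\chi(x_i)\log x_i=K[\bar\eta+o(1)]$. In each fibre, the mean of $\chi$ times $\log\bar x_z$ is at least $-(1-\bar x_z)_+\ge-a-|u_z|$. Therefore
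\[
v/K\ge b(P+\bar\eta)-\bar\eta-\lambda a-o(1)=abL-O(a)-o(1)\ge c.
\]
Lemma~\ref{lem:flow} now gives $Z\ge\exp\{K(h-1)-C\Delta L\}$. In general $\Delta L=o(aK/L^2)$, and in the crystalline case $\Delta=\sqrt K+N$. Together with Eq.~\eqref{eq:upper}, this proves Proposition~\ref{prop}.

\section{Removal of the last defects}\label{app:last}

Let $n=2r$, so that $m=N$, and let $\alpha\ge\alpha_*+\epsilon$. By Proposition~\ref{prop}, we may discard a volume $Z\mathrm e^{-m}$ and work in
\[
\cU=\{|\Phi-\Phi_0|\le1,\ \cD+\cV\le mL^3\}.
\]
On this set, $\sum_z[\rho(w_z)+g_z+\omega(u_z)]\le CL^3$, and in particular $\bar x_z\le CL^3$ for all $z$. We show that the points of $\cU$ with a bad fibre have volume at most $Z\mathrm e^{-cm/L}$.

Let $\cU'$ be the set of points of $\Omega$ within $\ell^1$ distance $K/L^7$ of $\cU$. On $\cU'$, we have $|\Phi-\Phi_0|\le CK/L^6$, and Eq.~\eqref{eq:weights} gives $\bar\chi=b+o(1)$. Hence $v=[1+o(1)]abLK$. By Lemma~\ref{lem:flow}, for $\Delta$ of either sign,
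\begin{equation}\label{eq:transfer}
\Vol(\cU'\cap\{\Phi\ge\Phi_0+\Delta\})\le K^2Z\exp\Big\{-\frac{\Delta-o(|\Delta|)}{bL}\Big\}.
\end{equation}

\subsection{Flatness of the fluid in every fibre}

Fix $\delta_2\in(0,1)$. We claim that the points of $\cU$ with $|u_z|>\delta_2$ for some $z$ have volume at most $Z\mathrm e^{-cm}$.

Fix $z$, the set $J$ of its light cells, and an interval of length $1/m$ containing $y=b+u_z$. At most $CmL^3/T$ cells of $z$ are heavy, so there are $\mathrm e^{o(m)}$ such choices. Put $s=-(\delta_2/2)\operatorname{sgn}u_z$. Multiply the cells of $J$ by $1+s$, and all the others by $\xi=1-sy/(N-y)$. This map is injective and takes the points under consideration into $\cU'$. Its Jacobian is
\begin{equation}\label{eq:jac}
(1+s)^{|J|}\xi^{K-|J|-1}=\exp\{m[\log(1+s)-sy+o(1+y)]\}.
\end{equation}

To follow $\Phi$, first multiply the cells of $J$ by $(1+s)/\xi$. This changes $\Phi$ by $O(m(1+y)\log T)$. Indeed, these cells stay below $2T$, all fibre means stay below $CL^3$, and all but $O(L^3)$ fibre means stay above $b/4$. An exceptional fibre other than $z$ meets $z$ in at most $m/q$ cells, and contributes $O(mTL/q)$. The fibre $z$ itself contributes $O(m(1+y)\log L)$. Next, multiply all cells by $\xi$, and use $\Phi(\xi x)=\xi\Phi(x)+(1-\lambda)\eta(\xi)\sum_ix_i$. The total change in $\Phi$ is $-mL[say+o(1+y)]$.

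Equations \eqref{eq:transfer} and \eqref{eq:jac}, with $1+a/b=1/b$, bound the original volume by
\[
Z\exp\{-m[\log(1+s)-sy/b-o(1+y)]\}.
\]
Finally, $\log(1+s)-sy/b\ge-s^2+|su_z|\ge\delta_2|u_z|/4$. Summing over the choices proves the claim.

\subsection{Repair of the code}

Take $x\in\cU$ with all $|u_z|\le\delta_2$ and at least one bad fibre. In this subsection, the constants $C$ do not depend on $\delta_1$ or $\delta_2$. Put
\[
d=\sum_{z\text{ bad}}[\rho(w_z)+g_z]\in(\delta_1,CL^3].
\]
By Eq.~\eqref{eq:missed}, the code $W_0$ misses at most $Cd/\delta_1\le L^4$ fibres. Delete a random set $W_1$ of its words as in Lemma~\ref{lem:complete} below, each with probability $p=q^{-\vartheta}$. By that lemma and Markov's inequality, we can choose $W_1$ with three properties. The code $W_2=W_0\setminus W_1$ lies in an MDS code $W$. The number $k=|W\setminus W_2|$ is $[1+o(1)]pN$. Finally,
\[
\sum_{z\text{ meets }W_1}[\rho(w_z)+u_z^2]\le pL^4 .
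\]
Let $\cO$ be the set of the $\binom nrk$ fibres missed by $W_2$. It contains all bad fibres, and
\begin{equation}\label{eq:uO}
\sum_{z\in\cO}u_z^2\le C\delta_2^2d/\delta_1+o(1).
\end{equation}

Define $x'\in\Omega$ as follows. Set the heavy cells outside $W$ to zero. Give all cells of $W\setminus W_2$ the common value $mw'$ that restores the normalisation. Leave the other cells unchanged.

We first estimate $w'$. By Eq.~\eqref{eq:rho} and the Cauchy--Schwarz inequality,
\[
\Big|\sum_{z\in\cO}(w_z-a)\Big|\le CL^4+C\sqrt{kpL^4}.
\]
The weight removed from the fibres outside $\cO$ is $O(L^3)$, and the overwritten light cells have total weight at most $kT/m$. Therefore
\[
k(w'-a)^2\le C\,(L^8/k+pL^4+kT^2/m^2)=o(1).
\]

We now compare $x$ and $x'$ through Eq.~\eqref{eq:identity}. The sum over light cells changes by $O(kTL)=o(m)$.

In a fibre outside $\cO$, the value of $u_z$ is unchanged, $g_z$ drops to zero, and $w_z$ decreases by at most $g_z/\log2$. Over this range of weights, $|\partial_wR|\le C(\sqrt{\delta_1}+\delta_2)$. So $R_z+g_z$ does not increase if $\delta_1$ and $\delta_2$ are small.

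In a fibre of $\cO$, the value of $u_z$ changes by at most $T/m$. By Eq.~\eqref{eq:R} and $\ell^2\le C\rho$, the old value of $R_z+g_z$ is at least $[\rho(w_z)+g_z]/2-Cu_z^2$. The new value is at most $C[(w'-a)^2+u_z^2+T^2/m^2]$.

Summing, and using Eq.~\eqref{eq:uO},
\[
\Phi(x')-\Phi(x)\ge\frac m{\binom nr}\Big[\frac d2-\frac{C\delta_2^2d}{\delta_1}-o(1)\Big].
\]
We choose $\delta_2^2$ much smaller than $\delta_1$, and obtain $\Phi(x')\ge\Phi_0+c\delta_1m$.

It remains to count the changed cells. The sets $W_1$ and $W\setminus W_2$ contain $O(pN)$ cells. By Eq.~\eqref{eq:weights}, at most $CmL^3/T$ heavy cells have $w_i<a/2$. Every other heavy cell outside $W_0$ lies in a bad fibre, so there are $O(L^4)$ of those. Thus $x$ and $x'$ differ in $j=O(mL^3/T)$ cells, and their $\ell^1$ distance is $O(pK)$. Lemma~\ref{lem:few} and Eq.~\eqref{eq:transfer} bound the volume of the points $x$ by
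\[
K^{4j+2}Z\,\mathrm e^{-c\delta_1m/L}\le Z\,\mathrm e^{-c\delta_1m/(2L)},
\]
because $j\log K=o(m/L)$. This proves Theorem~\ref{thm:main}(b) for $r=n/2$.

\section{Completion of codes}\label{app:complete}

For $r=1$, every code is contained in an MDS code, since the unused symbols of the $n$ variables can be matched arbitrarily. For $r\ge2$ we use Theorem~1.7 of Ref.~\cite{Keevash}, in the following special case.

Take $n$ disjoint classes of $q$ vertices. Call a set of vertices \emph{partite} if it has at most one vertex in each class, and call the set of classes it meets its \emph{type}. Let $G$ be a family of partite $r$-sets, called edges, with the same density $d$ in every type. The family is \emph{balanced} if, for each partite set $e$ with $|e|\le r$, the number of edges containing $e$ is the same in all types that contain the type of $e$. It is $(\varepsilon,s)$-\emph{typical} if, for any $s'\le s$ distinct partite $(r-1)$-sets and any class they avoid, the number of vertices of that class extending all of them to edges is $(1\pm s'\varepsilon)d^{s'}q$.

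Keevash's theorem provides constants $s,c_2,C_2>0$, depending only on $n$, with the following property. For large $q$, every balanced $(\varepsilon,s)$-typical family with $d\ge q^{-c_2}$ and $\varepsilon\le c_2d^{C_2}$ can be partitioned into blocks, each consisting of all the $r$-subsets of a partite $n$-set.

In our setting, partite $r$-sets are fibres and partite $n$-sets are cells. Taking all fibres as edges shows that MDS codes exist for all large $q$.

\begin{lemma}\label{lem:complete}
There is $\vartheta\in(0,1/4]$, depending only on $n$, with the following property. Let $W_0$ be a code with at least $N-L^4$ words, and delete each word independently with probability $p=q^{-\vartheta}$. With probability tending to one, the remaining code $W_2$ is contained in an MDS code, and $N-|W_2|=[1+o(1)]pN$.
\end{lemma}

\begin{proof}
The count follows from Chernoff's bound, so we may assume $r\ge2$. Let $G$ consist of the fibres missed by $W_2$. With probability tending to one, its density is $d=p[1+O(q^{-1/4})]$. It is balanced, because in each relevant type the number of edges containing $e$ is $q^{r-|e|}$ minus the number of words of $W_2$ containing $e$.

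For typicality, fix distinct partite $(r-1)$-sets $e_1,\dots,e_{s'}$ and a class that they avoid. For all but $O(L^4)$ vertices $y$ of that class, the sets $e_j\cup\{y\}$ lie in $s'$ distinct words of $W_0$. Indeed, $W_0$ misses $O(L^4)$ fibres, and each union $e_j\cup e_{j'}$ has at least $r$ vertices, so it lies in at most one word. Different vertices $y$ involve different words. Up to $O(L^4)$, the number of common extensions is therefore binomial with parameters $q-O(L^4)$ and $p^{s'}$.

If $s\vartheta\le1/4$, Chernoff's bound and a union bound over the polynomially many choices show that $G$ is $(Cq^{-1/4},s)$-typical with probability tending to one. For small enough $\vartheta$, Keevash's theorem applies, and its blocks complete $W_2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Slud} E. Slud, Entropy and maximal spacings for random partitions, Z. Wahrsch. Verw. Gebiete \textbf{41}, 341 (1978).
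\bibitem{Sutter} T. Sutter, D. Sutter, and J. Lygeros, Capacity of random channels with large alphabets, arXiv:1503.04108.
\bibitem{Arenaza} B. Arenaza, S. Risau-Gusman, I. Samengo, and D. G. Hern\'andez, Condensation transition in entropy-constrained probability spaces, arXiv:2605.08967.
\bibitem{Szavits} J. Szavits-Nossan, M. R. Evans, and S. N. Majumdar, Constraint-driven condensation in large fluctuations of linear statistics, Phys. Rev. Lett. \textbf{112}, 020602 (2014).
\bibitem{Chatterjee} S. Chatterjee, A note about the uniform distribution on the intersection of a simplex and a sphere, J. Topol. Anal. \textbf{9}, 717 (2017).
\bibitem{Hernandez} D. G. Hern\'andez and I. Samengo, Inferring a property of a large system from a small number of samples, Entropy \textbf{24}, 125 (2022).
\bibitem{Ay} N. Ay and A. Knauf, Maximizing multi-information, Kybernetika \textbf{42}, 517 (2006).
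\bibitem{Reing} K. Reing, G. Ver Steeg, and A. Galstyan, Maximizing multivariate information with error-correcting codes, arXiv:1811.10839.
\bibitem{Buzzi} J. Buzzi and L. Zambotti, Approximate maximizers of intricacy functionals, arXiv:0909.2120.
\bibitem{Keevash} P. Keevash, The existence of designs II, arXiv:1802.05900.
\bibitem{ZY97} Z. Zhang and R. W. Yeung, A non-Shannon-type conditional inequality of information quantities, IEEE Trans. Inf. Theory \textbf{43}, 1982 (1997).
\bibitem{ZY98} Z. Zhang and R. W. Yeung, On characterization of entropy function via information inequalities, IEEE Trans. Inf. Theory \textbf{44}, 1440 (1998).
\bibitem{Yashfe} G. Yashfe, On the recognition problem for limits of entropy functions, arXiv:2509.06302.
\bibitem{Tononi} G. Tononi, O. Sporns, and G. M. Edelman, A measure for brain complexity: relating functional segregation and integration in the nervous system, Proc. Natl. Acad. Sci. USA \textbf{91}, 5033 (1994).
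\end{thebibliography}

\end{document}
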